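# An Elementary Proof of the Uniqueness Criterion for KKT Multipliers in Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigi and Castellani proved that a given normalized KKT multiplier of a finite-dimensional differentiable multiobjective program is the only one exactly when a strict Mangasarian–Fromovitz regularity condition holds for every objective with positive weight. This note gives a short self-contained proof, which needs no preliminary lemma, no theorem of the alternative and no separation theorem. Uniqueness makes a certain quadratic function coercive on a cone, and a minimizer yields the direction that the condition asks for. The proof also shows that it is enough to check the condition for one objective with positive weight.

**Keywords:** Multiobjective programming; uniqueness of multipliers; strict Mangasarian–Fromovitz condition.

## 1 Introduction

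Let $f:\mathbb R^n\to\mathbb R^\ell$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ be differentiable, with components indexed by three disjoint sets $K$, $I$ and $J$. This note concerns the multiobjective program

$$\min f(x)\quad\text{subject to}\quad x\in X:=\{x\in\mathbb R^n:\ g(x)\le 0,\ h(x)=0\}.\tag{1}$$

Fix $\bar x\in X$ and any norm $\|\cdot\|$ on $\mathbb R^\ell$, and put $I(\bar x):=\{i\in I: g_i(\bar x)=0\}$. The set $M_+(\bar x)$ of *KKT multipliers* consists of the triples $(\theta,\lambda,\mu)$ that satisfy

$$\sum_{k\in K}\theta_k\nabla f_k(\bar x)+\sum_{i\in I}\lambda_i\nabla g_i(\bar x)+\sum_{j\in J}\mu_j\nabla h_j(\bar x)=0,\tag{2}$$

$$\lambda_i g_i(\bar x)=0,\quad i\in I,\tag{3}$$

$$\theta\ge0,\qquad\lambda\ge0,\qquad\|\theta\|=1.\tag{4}$$

For $\ell=1$, Kyparisis [5] identified uniqueness of the multiplier with the strict Mangasarian–Fromovitz constraint qualification. With several objectives, a condition on the constraints alone cannot do the same.

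**Example 1.1** Take $n=1$, $\ell=3$, no constraints, $f_1(x)=f_2(x)=x$ and $f_3(x)=-x$. Every unit vector $\theta\ge0$ with $\theta_1+\theta_2=\theta_3$ is a KKT multiplier.

Bigi and Castellani [1, Theorem 2.1] found the right condition, which involves the objectives too. Their proof of necessity turns the unsolvability of a linear system into a relation among the gradients, which is the hard half of Motzkin's theorem of the alternative. Their proof of sufficiency first establishes a lemma on the supports of multipliers, citing the same theorem, and then selects an objective according to the competing multiplier. One could instead treat all objectives but one as constraints, but this only transfers the work to the theorem of [5].

The proof below works with one fixed objective throughout. It dispenses with the lemma and with Motzkin's theorem. The only existence result it uses is that a continuous function attains its minimum on a nonempty compact set.

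Its ingredients have precedents. Perturbing the given multiplier, and comparing two multipliers after rescaling, both occur in [1]. Property (7) below is a dual qualification condition of a familiar kind; see Do, Mordukhovich and Sarabi [4, Theorem 4.1]. Solving linear inequalities by the residual of a least squares problem is also a known idea. Dax [3] uses it for Farkas' lemma, and Contesse, Hiriart-Urruty and Penot [2] use least squares for Gordan's theorem. In that approach the delicate point is the existence of a minimizer. The saving here comes from (7), which gives the linear independence and the existence of a minimizer together.

## 2 Characterization of unique KKT multipliers

Given $(\bar\theta,\bar\lambda,\bar\mu)\in M_+(\bar x)$, put

$$K_+:=\{k\in K:\bar\theta_k>0\},\qquad I_+(\bar x):=\{i\in I(\bar x):\bar\lambda_i>0\}.$$

By (4), $K_+$ is not empty.

It is convenient to treat all the gradients alike. Let $R:=K\cup I(\bar x)\cup J$. For $r\in R$, let $a_r$ be the gradient at $\bar x$ of the function with index $r$, and let $A$ be the matrix with columns $a_r$. Condition (3) says that $\lambda_i=0$ for $i\notin I(\bar x)$. Omitting these components, we write a multiplier as a single vector $y\in\mathbb R^R$ with $y_K=\theta$, so that

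$$M_+(\bar x)=\{y\in\mathbb R^R:\ Ay=0,\ \ y_r\ge0\text{ for }r\notin J,\ \ \|y_K\|=1\}.$$

Let $\bar y$ be the given multiplier. For $s\in K_+$, split the remaining indices into

$$E:=(K_+\setminus\{s\})\cup I_+(\bar x)\cup J,\qquad Z:=\{r\in R\setminus J:\ \bar y_r=0\}.$$

In this notation, Definition 2.1 of [1] reads as follows.

**Definition 2.1** The *strict Mangasarian–Fromovitz regularity condition* $(SMFRC)_s$ at $\bar x$ consists of two requirements:

- the vectors $a_r$, $r\in E$, are linearly independent;
- some $w\in\mathbb R^n$ satisfies
$$a_r\cdot w=0\quad(r\in E),\qquad a_r\cdot w<0\quad(r\in Z).\tag{5}$$

Either of $E$ and $Z$ may be empty. Below, $|\cdot|$ is the Euclidean norm.

**Theorem 2.1** *Let $\bar x\in X$, $(\bar\theta,\bar\lambda,\bar\mu)\in M_+(\bar x)$ and $s\in K_+$. Then $M_+(\bar x)$ has exactly one element if and only if $(SMFRC)_s$ holds at $\bar x$.*

Since $K_+$ is not empty and $s$ is arbitrary, uniqueness is therefore also equivalent to $(SMFRC)_s$ for all $s\in K_+$. This is Theorem 2.1 of [1].

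**Proof.** Both implications use the closed cone

$$D:=\{d\in\mathbb R^R:\ d_s=0,\ \ d_r\ge0\text{ for }r\in Z\}.\tag{6}$$

Assume $(SMFRC)_s$ and let $y\in M_+(\bar x)$. Put $t:=y_s/\bar y_s\ge0$ and $d:=y-t\bar y$. Then $d\in D$ and $Ad=0$, so (5) gives

$$0=Ad\cdot w=\sum_{r\in Z}d_r\,(a_r\cdot w).$$

In this sum $d_r\ge0$ and $a_r\cdot w<0$, so $d$ vanishes on $Z$. By linear independence it vanishes on $E$ as well. Thus $y=t\bar y$, and $\|y_K\|=\|\bar y_K\|=1$ gives $t=1$.

Conversely, assume $M_+(\bar x)=\{\bar y\}$, and let $d\in D$ satisfy $Ad=0$. For small $\varepsilon>0$, the vector $y:=\bar y+\varepsilon d$ has $y_r\ge0$ for all $r\notin J$, because each such $r$ has $\bar y_r>0$ or lies in $Z$. Also $Ay=0$ and $y_s=\bar y_s>0$. Hence $y/\|y_K\|$ belongs to $M_+(\bar x)$ and equals $\bar y$. Comparing the $s$-th components gives $\|y_K\|=1$, so $d=0$. We have shown that

$$Ad\neq0\quad\text{for all }d\in D\setminus\{0\}.\tag{7}$$

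Since $D$ contains every vector supported in $E$, the linear independence follows.

It remains to find $w$. By (7) and the compactness of $\{d\in D:|d|=1\}$, there is $c>0$ with $|Ad|\ge c|d|$ on $D$. Therefore

$$\varphi(d):=\tfrac12|Ad|^2-\sum_{r\in Z}d_r\tag{8}$$

tends to $+\infty$ as $|d|\to\infty$ in $D$, and attains its minimum over $D$ at some $\hat d$. Without leaving $D$, we can move any coordinate of $\hat d$ in $E$ both ways, and we can increase any coordinate in $Z$. Hence

$$\partial_r\varphi(\hat d)=a_r\cdot A\hat d=0\quad(r\in E),\qquad \partial_r\varphi(\hat d)=a_r\cdot A\hat d-1\ge0\quad(r\in Z).$$

So $w:=-A\hat d$ solves (5). □

For $\ell=1$, this also proves the theorem of Kyparisis [5].

**Remark 2.1** Take $\ell=1$, $f=0$, $g_i(x)=b_i\cdot x$, no equality constraints, $\bar x=0$ and $\bar\lambda=0$. Theorem 2.1 then says that $\sum_i\lambda_ib_i=0$ has no nonzero solution $\lambda\ge0$ if and only if some $w$ has $b_i\cdot w<0$ for all $i$. This is Gordan's theorem of the alternative. Any proof of Theorem 2.1 must therefore establish that fact or import it. Here its hard half is established by the last paragraph of the proof.

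## 3 A quadratic test for uniqueness

As a by-product, the cone (6) and the function (8) give a test for uniqueness which also computes the direction $w$.

**Theorem 3.1** *Let $\bar x\in X$, $(\bar\theta,\bar\lambda,\bar\mu)\in M_+(\bar x)$ and $s\in K_+$. Then $M_+(\bar x)$ has exactly one element if and only if the vectors $a_r$, $r\in E$, are linearly independent and $\varphi$ is bounded below on $D$. In that case $\varphi$ has a minimizer on $D$, and $-A\hat d$ solves (5) for every minimizer $\hat d$.*

**Proof.** Necessity and the last assertion were obtained in the proof of Theorem 2.1. For sufficiency, let $y\in M_+(\bar x)$, $t:=y_s/\bar y_s\ge 0$ and $d:=y-t\bar y$. Then $d\in D$ and $Ad=0$, so $\varphi(\tau d)=-\tau\sum_{r\in Z}d_r$ for all $\tau\ge0$. The lower bound forces $d$ to vanish on $Z$. Linear independence then gives $d=0$, and the normalization gives $t=1$. □

**Example 3.1** In Example 3.1 of [1] we have $K=\{1,2,3\}$, $I(\bar x)=\{4\}$ and $J=\{5\}$ after relabelling. The gradients are

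$$a_1=a_4=(-1,0,0),\quad a_2=(1,0,-1),\quad a_3=(0,1,0),\quad a_5=(0,-1,0).$$

Use the Euclidean norm and take $\bar y=(0,0,1,0,1)$. Then $s=3$, $E=\{5\}$ and $Z=\{1,2,4\}$, and on $D$

$$\varphi(d)=\tfrac12(d_1-d_2+d_4-1)^2+\tfrac12(d_2-2)^2+\tfrac12d_5^2-\tfrac52 .$$

This function is bounded below and $a_5\ne0$, so $\bar y$ is the only KKT multiplier. The minimizer $\hat d=(3,2,0,0,0)$ gives $w=(1,0,2)$, for which $a_5\cdot w=0$ and $a_1\cdot w=a_2\cdot w=a_4\cdot w=-1$.
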